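\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Perm}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\od}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\geom}{geom}
\DeclareMathOperator{\CM}{cm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}

\title{A short proof of the encoding theorem\\ for networks of threshold-linear neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent network can store a binary neural code in its permitted sets, the groups of neurons that can be active together at a stable steady state. Curto, Degeratu and Itskov determined the permitted sets produced by their Encoding Rule: they are the cliques of the co-firing graph whose synaptic strengths are the squared edge lengths of a simplex and obey a bound given by a Cayley-Menger determinant. Here we give a short proof of this theorem in its full generality. With the origin at the circumcenter of the simplex, the matrix of vertex coordinates, extended by a row of ones, diagonalizes excitation and inhibition simultaneously. The stability threshold and the determinant bound are then read from the same diagonal entry. The argument uses only elementary linear algebra and assumes no theorem of distance geometry.
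\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

The synapses of a recurrent network determine which groups of neurons can sustain activity together. When synapses are modified to store a list of patterns, the network usually acquires other, ``spurious'' patterns as well. Which patterns does it end up storing? For symmetric threshold-linear networks, Hahnloser, Seung and Slotine \cite{HSS} reduced this question to the definiteness of principal submatrices. Curto, Degeratu and Itskov \cite{CDI} then answered it geometrically for the networks built by their Encoding Rule. Their main theorem \cite[Theorem 2]{CDI} identifies every stored pattern, spurious or not.

The difficulty lies in deciding when a matrix $-\one\one^T+\varepsilon A$ is stable, where the first term represents uniform inhibition and $A$ is symmetric with zero diagonal. The proof in \cite{CDI} follows the signs of all principal minors. It relies on Menger's determinantal characterization of square distance matrices and on Schoenberg's result about their eigenvalues. These are joined by a determinant identity, a convexity lemma, a minimal counterexample argument with two cases of Cauchy interlacing, and a continuity argument. Later work quotes the resulting criterion \cite[Lemma 2.1]{CM}, and we know of no second published proof of the theorem.

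In this article we replace that chain of arguments by two short steps. First, a stable matrix of this form is the negative of a Gram matrix, which supplies the simplex. Second, the simplex supplies coordinates in which $A$ and $\one\one^T$ are both diagonal. The exact stability threshold and its expression as a ratio of determinants then take one line each.

The ideas behind both steps are classical. Recovering points from a Gram matrix is due to Schoenberg \cite{Schoenberg} and to Young and Householder \cite{YH}, and factoring a table of squared distances through augmented coordinates goes back to Cayley \cite{Cayley}. The closest earlier work concerns square distance matrices $A$ of points on a sphere, with circumradius $\rho>0$ \cite{Neumaier,Gower,THW,AW}; see \cite[Section 2]{Alfakih} for a summary. It is known there that $\rho^2\one\one^T-A/2$ is the Gram matrix about the center, that $2\rho^2$ is the least $\beta$ making $\beta\one\one^T-A$ positive semidefinite, and that $Aw=\one$ implies $\one^Tw=1/(2\rho^2)$. A connection with correlation matrices is also anticipated in \cite[Section 4]{CDI}. We claim no new theorem. Our contribution is the direct proof, which assumes none of these results and draws what it needs from a single factorization.

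Section~\ref{sec:background} fixes notation, and Section~\ref{sec:results} states the results, numbered as in \cite{CDI}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} compares them with the earlier arguments. The Appendix proves the reduction from dynamics to matrices, so that the main theorem can be checked from the definitions.

\section{Background}\label{sec:background}

\subsection{Binary neural codes}

Write $[n]=\{1,\ldots,n\}$. A {\it binary neural code} $\C$ is a family of subsets of $[n]$, called patterns. Its {\it co-firing graph} $G(\C)$ has vertex set $[n]$, with distinct $i$ and $j$ adjacent when some pattern contains both. For a graph $G$, the {\it clique complex} $X(G)$ consists of all sets of pairwise adjacent vertices, including the singletons and the empty set.

\subsection{Threshold-linear networks and their permitted sets}

The firing rates $x\in\RR^n$ of a {\it threshold-linear network} evolve by
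\begin{equation}\label{eq:dynamics}
\dot x=-Dx+[Wx+b]_+ .
\end{equation}
Here $W$ is the connectivity matrix, $b\in\RR^n$ is a constant input, $D$ is a fixed diagonal matrix with positive diagonal, and $[\,\cdot\,]_+$ replaces negative entries by zero. As in \cite{CDI}, the diagonal of $-D+W$ is assumed negative.

\begin{definition}
A set $\sigma\subseteq[n]$ is {\it permitted} if, for some $b$, the system \eqref{eq:dynamics} has an asymptotically stable fixed point $x^*\in\RR^n_{\geq0}$ whose support $\{i\mid x_i^*>0\}$ is $\sigma$. The family of permitted sets is denoted $\Perm(W)$.
\end{definition}

We write $M_\sigma$ for the principal submatrix of $M$ indexed by $\sigma$, and $\one$ for a column of ones. A matrix is {\it stable} if all its eigenvalues have negative real part; the empty matrix counts as stable. For symmetric $M$, stable means negative definite. Hence, for symmetric $M$ and invertible $Q$, the matrix $Q^TMQ$ is stable exactly when $M$ is.

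\begin{theorem}[\cite{HSS}; see also {\cite[Theorem 1.2]{CDI12}}]\label{thm:permitted}
If $W$ is symmetric, then $\sigma\in\Perm(W)$ if and only if $(-D+W)_\sigma$ is stable.
\end{theorem}

\noindent This earlier result is quoted without proof in \cite{CDI}. We include a proof in the Appendix.

\section{Results}\label{sec:results}

\subsection{The Encoding Rule}

The rule of \cite{CDI} depends on a number $\varepsilon>0$ and a {\it synaptic strength matrix} $S$, meaning a symmetric $n\times n$ matrix with nonnegative entries and zero diagonal. It starts from arbitrary symmetric off-diagonal weights below $-1$, and resets $W_{ij}$ to $-1+\varepsilon S_{ij}$ whenever distinct neurons $i$ and $j$ occur in a common pattern of $\C$. The outcome is a network with
\begin{equation}\label{eq:rule}
-D+W=-\one\one^T+\varepsilon A,\qquad
A_{ij}=\begin{cases}
0 & \text{if } i=j,\\
S_{ij} & \text{if } (ij)\in G(\C),\\
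-R_{ij} & \text{otherwise,}
\end{cases}
\end{equation}
where the numbers $R_{ij}=R_{ji}>0$ record the initial weights. The rule takes $D=I$ and $W_{ii}=0$, but we will use only \eqref{eq:rule}.

\subsection{Main Result}

\noindent{\it Question 1: Which sets are permitted in the network \eqref{eq:rule}?}
\medskip

The answer is expressed in the following terms.

\begin{definition}
An $n\times n$ matrix $A$ is a {\it nondegenerate square distance matrix} if $A_{ij}=\norm{p_i-p_j}^2$ for some affinely independent points $p_1,\ldots,p_n\in\RR^{n-1}$. The {\it Cayley-Menger determinant} of a square matrix $A$ is
$$\CM(A)\od\det\begin{bmatrix}0&\one^T\\ \one&A\end{bmatrix}.$$
\end{definition}

\noindent The $1\times1$ matrix $A=[0]$ is a nondegenerate square distance matrix with $\CM(A)=-1$ and $\det A=0$. For this matrix we read $|\CM(A)/\det A|$ as $\infty$.

\begin{proposition}[{\cite[Proposition 1]{CDI}}]\label{prop:stable}
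For $\varepsilon>0$ and any symmetric $n\times n$ matrix $A$ with zero diagonal, $-\one\one^T+\varepsilon A$ is stable if and only if
\begin{enumerate}
\item[(a)] $A$ is a nondegenerate square distance matrix, and
\item[(b)] $\varepsilon<|\CM(A)/\det A|$.
\end{enumerate}
\end{proposition}

Let $\geom(A)$ be the family of sets $\sigma\subseteq[n]$ for which $A_\sigma$ satisfies (a), and let $\geom_\varepsilon(A)$ be the family for which $A_\sigma$ satisfies both (a) and (b). The empty set belongs to both by convention. Finally, let $\delta(A)$ be the minimum of $|\CM(A_\sigma)/\det A_\sigma|$ over nonempty $\sigma\in\geom(A)$. We can now state the main theorem.

\begin{theorem}[{\cite[Theorem 2]{CDI}}]\label{thm:main}
Let $\C\subseteq2^{[n]}$ be any code, $S$ any synaptic strength matrix, and $\varepsilon>0$. The network $W$ produced by the Encoding Rule satisfies
$$\Perm(W)=\geom_\varepsilon(S)\cap X(G(\C)).$$
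In particular, $\Perm(W)=\geom(S)\cap X(G(\C))$ when $\varepsilon<\delta(S)$.
\end{theorem}

\noindent The proofs are given in Section~\ref{sec:proofs}. Along the way they show that, for $n\geq2$, the bound in (b) equals $1/(2\rho^2)$, where $\rho$ is the circumradius of the simplex in (a). This is a classical formula, quoted in \cite[Appendix C]{CDI} from \cite{Berger}.

\subsection{An example}

Suppose $S_{ij}=1$ for all $i\neq j$. A clique of size $k\geq2$ then corresponds to a regular simplex with unit edges, for which $\rho^2=(k-1)/(2k)$. It is therefore permitted exactly when $\varepsilon<k/(k-1)$, in agreement with \cite[Section 3.4]{CDI}.

\subsection{Codes without spurious states}

\noindent{\it Question 2: Which codes are equal to $\Perm(W)$ for some symmetric network?}
\medskip

The answer given in \cite{CDI} follows quickly from the results above.

\begin{theorem}[{\cite[Theorem 3]{CDI}}]\label{thm:exact}
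A code $\C$ equals $\Perm(W)$ for some symmetric threshold-linear network $W$ if and only if $\C=\geom_\varepsilon(S)\cap X(G(\C))$ for some synaptic strength matrix $S$ and some $\varepsilon>0$. Such a code contains all singletons, is closed under taking subsets, and is stored exactly by the Encoding Rule with this $S$ and $\varepsilon$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use two textbook facts. A positive definite matrix is the Gram matrix of linearly independent vectors. Also, for invertible $A$, the block determinant formula gives
\begin{equation}\label{eq:block}
\CM(A)=-(\one^TA^{-1}\one)\det A,
\end{equation}
an identity that appears in this setting in \cite[equation (5)]{CM}.

\subsection{Proof of Proposition~\ref{prop:stable}}

\begin{proof}
For $n=1$ the matrix is $[-1]$ and both conditions hold, so let $n\geq2$.
\medskip

\noindent{\bf Step 1: stability implies (a).}
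If $\one\one^T-\varepsilon A$ is positive definite, there are linearly independent $u_1,\ldots,u_n\in\RR^n$ with $u_i\cdot u_j=1-\varepsilon A_{ij}$. Since $A_{ii}=0$, we get $\norm{u_i-u_j}^2=2\varepsilon A_{ij}$. The points $u_i/\sqrt{2\varepsilon}$ are affinely independent, and their affine hull is an isometric copy of $\RR^{n-1}$. Thus (a) holds.
\medskip

\noindent{\bf Step 2: given (a), stability is equivalent to (b).}
Let $p_1,\ldots,p_n\in\RR^{n-1}$ be affinely independent points realizing $A$. Affine independence means that the vectors $(p_i,1)$ form a basis of $\RR^n$. So the $n$ linear equations $2c\cdot p_i+d=\norm{p_i}^2$ have a solution $(c,d)$, and $\norm{p_i-c}^2=d+\norm{c}^2$ is independent of $i$. After moving the origin to $c$, all the $p_i$ have the same norm $\rho$, which is positive because $p_1\neq p_2$.

Now $A_{ij}=2\rho^2-2p_i\cdot p_j$. With $e=(0,\ldots,0,1)^T$, we therefore have
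\begin{equation}\label{eq:key}
A=Q^T\diag(-2,\ldots,-2,\,2\rho^2)\,Q
\quad\text{and}\quad \one=Q^Te,
\qquad\text{where }\;
Q=\begin{bmatrix}p_1&\cdots&p_n\\ 1&\cdots&1\end{bmatrix}.
\end{equation}
The matrix $Q$ is invertible, again by affine independence. Hence
$$-\one\one^T+\varepsilon A=Q^T\diag(-2\varepsilon,\ldots,-2\varepsilon,\;2\varepsilon\rho^2-1)\,Q$$
is stable if and only if $\varepsilon<1/(2\rho^2)$. Moreover, $A$ is invertible by \eqref{eq:key}, and \eqref{eq:block} gives
\begin{equation}\label{eq:ratio}
-\frac{\CM(A)}{\det A}=\one^TA^{-1}\one=e^T\diag(-2,\ldots,-2,\,2\rho^2)^{-1}e=\frac1{2\rho^2}.
\end{equation}
So the stability condition is exactly (b).
\end{proof}

The more general perturbation result \cite[Theorem 4]{CDI} is an immediate consequence, although we will not need it.

\begin{corollary}
Let $A$ be a symmetric $n\times n$ matrix with zero diagonal, where $n\geq2$, and let $v\in\RR^n$ have no zero entry. For $\varepsilon>0$ put $M_\varepsilon=-vv^T+\varepsilon\diag(v)A\diag(v)$. If $A$ is a nondegenerate square distance matrix, then $0<-\CM(A)/\det A<\infty$, and $M_\varepsilon$ is stable exactly when $\varepsilon<-\CM(A)/\det A$. Otherwise no $M_\varepsilon$ is stable.
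\end{corollary}

\begin{proof}
We have $M_\varepsilon=\diag(v)(-\one\one^T+\varepsilon A)\diag(v)$ with $\diag(v)$ invertible. Apply Proposition~\ref{prop:stable} and \eqref{eq:ratio}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be as in \eqref{eq:rule}. Theorem~\ref{thm:permitted} and Proposition~\ref{prop:stable}, applied to each $A_\sigma$, give $\Perm(W)=\geom_\varepsilon(A)$. If $\sigma$ is not a clique of $G(\C)$, then $A_\sigma$ has a negative entry and fails (a). If $\sigma$ is a clique, then $A_\sigma=S_\sigma$. Hence $\geom_\varepsilon(A)=\geom_\varepsilon(S)\cap X(G(\C))$. When $\varepsilon<\delta(S)$, the definition of $\delta(S)$ gives $\geom_\varepsilon(S)=\geom(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
$(\Leftarrow)$ By Theorem~\ref{thm:main}, the Encoding Rule produces the required network.

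$(\Rightarrow)$ Suppose $\C=\Perm(W)$ with $W$ symmetric. Following \cite[Appendix B]{CDI}, rescale by the diagonal matrix $T$ with $T_{ii}=(D_{ii}-W_{ii})^{-1/2}$, so that $T(-D+W)T=-\one\one^T+A$ with $A$ symmetric and zero on the diagonal. The rescaling does not affect which principal submatrices are stable, so $\C=\geom_1(A)$ by Theorem~\ref{thm:permitted} and Proposition~\ref{prop:stable}. In particular, $\C$ contains all singletons. It is closed under subsets because negative definiteness passes to principal submatrices.

Every edge $(ij)$ of $G(\C)$ therefore belongs to $\C$, and has $A_{ij}>0$. Setting $S_{ij}=\max\{A_{ij},0\}$, we get $S_\sigma=A_\sigma$ for every clique $\sigma$. Since each pattern of $\C$ is a clique,
\[
\C=\geom_1(A)\cap X(G(\C))=\geom_1(S)\cap X(G(\C)).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof explains why geometry governs the stored patterns. The neurons of a permitted set correspond to linearly independent unit vectors, whose tips form the simplex of $S_\sigma$ scaled by $\sqrt{2\varepsilon}$. The hyperplane through the tips misses the origin, so it cuts the unit sphere in a sphere of radius less than one. The resulting inequality $\sqrt{2\varepsilon}\,\rho<1$ is the Cayley-Menger bound.

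Compared with \cite[Section 4.1]{CDI}, Step 1 replaces the convexity lemma, the interlacing argument for the sign of $\CM(A)$, and Menger's theorem. Step 2 replaces Schoenberg's eigenvalue result, the test on all principal minors, and the continuity argument that identifies the smallest of the resulting thresholds. In our proof of Proposition~\ref{prop:stable}, no proper principal submatrix of $A$ is examined.

One could also assemble a proof from the literature on spherical distance matrices, using the statements collected in \cite[Section 2]{Alfakih}. That route calls on Schoenberg's criterion for (a), the rank formula for the invertibility of $A$, the semidefinite threshold $\beta=2\rho^2$, and the radius formula. Each has its own proof, and one must still pass from semidefinite to definite matrices. Those results allow affinely dependent points, a generality that permitted sets never require. For a simplex the matrix $Q$ is square and invertible, so \eqref{eq:key} gives the invertibility of $A$, the strict threshold and the radius formula together.

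\section{Appendix: Permitted sets and stable submatrices}

Theorem~\ref{thm:permitted} is due to Hahnloser, Seung and Slotine \cite{HSS}, and the proof below uses their energy function. It also covers fixed points at which a silent neuron sits exactly at threshold.

\begin{proof}[Proof of Theorem~\ref{thm:permitted}]
Put $K=D-W$ and $E(x)=\frac12x^TKx-b^Tx$, with gradient $g(x)=Kx-b$. Since $Wx+b=Dx-g(x)$, equation \eqref{eq:dynamics} reads
\begin{equation}\label{eq:min}
\dot x_i=-\min\{g_i(x),\,D_{ii}x_i\}.
\end{equation}

$(\Leftarrow)$ Suppose $-K_\sigma$ is stable. Let $x^*$ be the indicator vector of $\sigma$, and choose $b$ so that $g(x^*)$ is the indicator vector of the complement $\bar\sigma$. Then $x^*$ is a fixed point. Near it, $\dot x_i=-g_i(x)$ for $i\in\sigma$ and $\dot x_i=-D_{ii}x_i$ for $i\in\bar\sigma$. This is a block triangular linear system in $x-x^*$, with stable diagonal blocks $-K_\sigma$ and $-D_{\bar\sigma}$. So $x^*$ is asymptotically stable.

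$(\Rightarrow)$ The orthant $\RR^n_{\geq0}$ is forward invariant, because $\dot x_i\geq-D_{ii}x_i$. In this orthant $g_i\dot x_i\leq-\dot x_i^2$, since by \eqref{eq:min} either $g_i=-\dot x_i$ or $g_i>-\dot x_i\geq0$. Summing over $i$ gives $\dot E\leq-\norm{\dot x}^2$.

Let $x^*$ be an asymptotically stable fixed point with support $\sigma$. By \eqref{eq:min}, $g_i(x^*)=0$ for $i\in\sigma$. Take any sufficiently small $y\neq0$ that vanishes outside $\sigma$. The trajectory from $x^*+y$ lies in the orthant, is not constant, and converges to $x^*$. Therefore
$$0<E(x^*+y)-E(x^*)=g(x^*)^Ty+\tfrac12y^TKy=\tfrac12y^TKy.$$
By homogeneity, $K_\sigma$ is positive definite.
\end{proof}

\end{document}
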